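# Cyclic control variates for empirical regression: an oracle inequality with optimal remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the preliminary control variates method of Ben Zineb and Gobet so that its error obeys an oracle inequality with leading constant one. With $N$ simulations, $K$ basis functions and $p$ control variates, and under their boundedness hypothesis, the remainder drops from order $p\log N/N$ to order $\min\{p,K,\sqrt{K\log(ep)}\}/N$, and to order $Kp/N^2$ for piecewise constant bases with balanced cells. The method selects control variates adaptively. It accepts unbounded ones if their conditional covariance is known and the response satisfies a moment condition. Matching lower bounds, up to universal constants, are proved for estimators taking values in the regression space.

**Keywords.** Empirical regression, control variates, oracle inequality, minimax lower bound.

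**Mathematics Subject Classification.** 62G08, 65C05.

## 1 Introduction

Least Squares Monte-Carlo algorithms [12] compute $\mathbb E(H|X=x)$ by regressing $N$ simulated responses on $K$ basis functions. Their estimation error is proportional to the conditional variance of $H$. To lower it, Ben Zineb and Gobet [3] first subtract from $H$ a fitted combination of $p$ conditionally centered variables, called Preliminary Control Variates (PCV). Their bound charges a term of order $p\log N/N$ for the fit, so it guarantees a gain only if $p$ is small compared with $K$. They leave two questions open: how to select the PCVs adaptively, and how to allow unbounded ones such as polynomials.

Control variates for regression also appear in [13], but we know of no later improvement of the distribution-free bound of [3]. The closest results concern a single integral. Portier and Segers [14] prove limit theorems with a growing number of control variates. Leluc, Portier and Segers [11] obtain concentration inequalities, including for Lasso selection, assuming bounded control variates, sub-Gaussian residuals and conditions on the Gram matrix. Their remainders scale with the residual and are not comparable with ours. Belomestny et al. [2] bound the excess variance of a control variate fitted within a bounded class. Finally, logarithm-free rates $p/N$ are known for bounded least squares [8, 10], but such a remainder would still require $p\ll K$.

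We show that the cost of the fit is governed by the leverages of the regression. For a modified algorithm, competing with the best $s$ control variates costs at most a constant times $1/N$ times the sum of the $s\log(ep/s)$ largest leverages. This order is optimal for every design with distinct points, among estimators in the regression space. When the leverages are balanced, the requirement $p\ll K$ becomes $s\log(ep/s)\ll N$. The result answers the first question of [3]. It answers the second when the conditional covariance of the PCVs is known, and we show that some such information is needed.

Section 2 recalls the earlier bounds, describes the algorithm and states the results. Section 3 contains the proofs, with two lemmas deferred to the Appendix. Section 4 gives examples.

## 2 Statement of the problem and main results

### 2.1 Setting

Let $(Z_i,X_i)_{1\le i\le N}$ be i.i.d. copies of a pair $(Z,X)$ of random vectors. Put $H=h(Z)$ and $H_i=h(Z_i)$. We wish to estimate $m(x)=\mathbb E[H|X=x]$. The PCVs form a square integrable vector $P(Z)=(P_k(Z))_{1\le k\le p}$ with $\mathbb E[P(Z)|X]=0$. Write $\mathbf P_i=P(Z_i)$ and

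$$H^\alpha=H-\alpha\cdot P(Z),\qquad \Sigma^2(\alpha)=\sup_x\operatorname{Var}(H^\alpha|X=x),\qquad \Gamma(x)=\mathbb E[P(Z)P(Z)^\top|X=x].$$

The regression space $\mathcal F_N=\operatorname{Span}(\Phi_1,\dots,\Phi_K)$ may depend on the design $(X_1,\dots,X_N)$. We denote by $\mathbb E^*$ the expectation given the design, and we set

$$\|f\|_N^2=\frac1N\sum_{i=1}^Nf(X_i)^2,\qquad \mathcal E_N=\inf_{f\in\mathcal F_N}\|f-m\|_N^2 .$$

### 2.2 PCV least squares regression method

The hypothesis of [3] is the following.

**(H)** For some $L\ge1$: $\|h\|_\infty\le L$, $\|P_k\|_\infty\le1$ for all $k$, and $\mathcal A=\{\alpha:\sum_k|\alpha_k|\le L\}$.

Their estimator $\tilde m_N$ is the regression of $H_i-\tilde\alpha\cdot\mathbf P_i$ on $\mathcal F_N$, where $\tilde\alpha$ minimizes $\sum_i(H_i-\alpha\cdot\mathbf P_i)^2$ over $\mathcal A$. Let $\alpha^*$ minimize $\mathbb E|H^\alpha|^2$ over $\mathcal A$.

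**Theorem 2.1** ([3, Theorems 2.2 and 2.3]). *Assume* **(H)**. *For universal constants $c_1,c_2,c_3$ and all $\rho>0$,*

$$\mathbb E\|\tilde m_N-m\|_N^2\le(1+\rho)\Big(\mathbb E\mathcal E_N+\frac KN\Sigma^2(\alpha^*)\Big)+(1+\rho^{-1})L^4\,\frac{c_1+(c_2+c_3\log N)(p+1)}N .$$

*One may replace $\Sigma^2(\alpha^*)$ by $c_I\inf_{\alpha\in\mathcal A}\mathbb E\operatorname{Var}(H^\alpha|X)$ if $\Phi_k=\mathbf 1_{I_k}$ for disjoint sets $I_k$ and, for some $c_I\ge1$, either*

*a) each $I_k$ contains at least $N/(c_IK)$ design points, or*

*b) the $I_k$ are deterministic and $\mathbb P(X\in I_k)\ge1/(c_IK)$ for all $k$.*

### 2.3 Cyclic PCV method

#### Heuristics

Identify a function of $x$ with its vector of values on the design, and let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto $\mathcal F_N$. The *leverages* $w_i=\Pi_{ii}$ lie in $[0,1]$, and their sum is $\operatorname{rank}\Pi\le K$. For fixed $\alpha$, regressing $H^\alpha$ gives the conditional mean squared error $\mathcal E_N+V(\alpha)/N$, where

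$$V(\alpha)=\sum_{i=1}^Nw_iv_i(\alpha)\le K\Sigma^2(\alpha),\qquad v_i(\alpha)=\operatorname{Var}(H^\alpha|X=X_i).$$

The fit should therefore be weighted by the leverages. The same formula holds for estimated coefficients as long as the corrected responses remain conditionally unbiased and uncorrelated. We ensure this by splitting the sample into three groups, each of which supplies coefficients to the next. For the estimation of a mean, this cyclic device is due to Avramidis and Wilson [1].

#### Hypothesis

We assume one of the following, with a known constant $L>0$.

**(B)** $|H|\le L$, and $\mathcal A$ is a compact convex set containing $0$ such that $|\alpha\cdot P(Z)|\le L$ for all $\alpha\in\mathcal A$.

**(C)** $\Gamma$ is known, $\mathcal A=\mathbb R^p$, $\mathbb E[H^2|X]\le L^2$ and $\mathbb E[H^2P(Z)P(Z)^\top|X]\preceq L^2\,\Gamma(X)$.

Hypothesis **(H)** implies **(B)**. If $|H|\le L$, both inequalities in **(C)** hold for arbitrary square integrable PCVs.

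#### Notations and algorithm description

Relabel the sample so that $w_1\ge\dots\ge w_N$, and put $\Gamma_i=\Gamma(X_i)$. For $t\ge0$, let

$$\Lambda(t)=\max\Big\{\sum_iw_i\kappa_i:\ 0\le\kappa_i\le1,\ \sum_i\kappa_i\le t\Big\}.$$

This is the sum of the $t$ largest leverages, interpolated linearly. It is nondecreasing, and

$$\Lambda(t)\le\min(K,tw_1),\qquad \Lambda(ct)\le c\Lambda(t)\quad\text{for }c\ge1 .$$

Choose a family $\mathcal M$ of nonempty subsets of $\{1,\dots,p\}$, with weights $\pi_S>0$ such that $\sum_{S\in\mathcal M}\pi_S\le1$. Let $\mathcal A_S$ be the set of $\alpha\in\mathcal A$ supported in $S$. Independently of the sample, draw i.i.d. uniform labels $\chi_i\in\mathbb Z/3\mathbb Z$, and put $J_c=\{i:\chi_i=c\}$.

**STEP 1. Variance reduction.** For each $S\in\mathcal M$ and each $i$, compute a vector $a_{i,S}$ supported in $S$.

- Under **(B)**, let $\hat a(J)$ be the least-norm minimizer of $\sum_{j\in J}w_j(H_j-a\cdot\mathbf P_j)^2$ over $a\in\mathcal A_S$. Set $a_{i,S}=\hat a(J_{\chi_i-1})$.
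- Under **(C)**, keep only the coordinates in $S$ and put $d=|S|$. Set $a_{i,S}=0$ for $i\le d$. Let $G^+$ be the pseudo-inverse of $G=\sum_{j>d}w_j\Gamma_j$. For $i>d$, set

$$a_i'=3\,(G^+-w_iG^+\Gamma_iG^+)\sum_{j\in J_{\chi_i-1},\,j>d}w_jH_j\mathbf P_j,\qquad a_{i,S}=\frac{a_i'}{\max\big(1,(a_i'^\top\Gamma_ia_i')^{1/2}/L\big)} .$$

**STEP 2. Selection.** Put $Q_i(a)=(a\cdot\mathbf P_i)^2$ under **(B)** and $Q_i(a)=a^\top\Gamma_ia$ under **(C)**. Put $\ell_i(a)=Q_i(a)-2H_i\,a\cdot\mathbf P_i$ and $\eta=1/(16L^2)$. For $i=1,\dots,N$ in turn, compute

$$q_{i,S}=\pi_S\prod_{j<i,\ \chi_j=\chi_i}\big(1+\Delta_{j,S}+\tfrac12\Delta_{j,S}^2\big),\qquad \hat\alpha_i=\frac{\sum_Sq_{i,S}\,a_{i,S}}{\sum_Sq_{i,S}},$$

$$\Delta_{i,S}=\eta\big[\ell_i(\hat\alpha_i)-\ell_i(a_{i,S})+\tfrac12Q_i(\hat\alpha_i-a_{i,S})\big].$$

**STEP 3. Least squares regression.** Let $\hat m_N$ be the regression of $(H_i-\hat\alpha_i\cdot\mathbf P_i)_{i\le N}$ on $\mathcal F_N$.

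Two choices of $\mathcal M$ are of particular interest.

- The *plain version* uses the single set $\{1,\dots,p\}$, with weight $1$. Step 2 then disappears, and under **(B)** Step 1 consists of three weighted least squares fits.
- The *complete version* uses all nonempty sets, with $\pi_S=2^{-|S|}\binom p{|S|}^{-1}$. Its computational cost is exponential in $p$.

#### Main theorems

For $1\le s\le p$, put $\tau_s=s\log(ep/s)$, so that $s\le\tau_s\le\tau_p=p$. Let $|\alpha|_0$ be the number of nonzero coordinates of $\alpha$.

**Theorem 2.2.** *Assume* **(B)** *or* **(C)**. *Almost surely, $\mathbb E^*\hat m_N=\Pi m$ on the design, and*

$$\mathbb E^*\|\hat m_N-m\|_N^2\le\mathcal E_N+\frac1N\min_{S\in\mathcal M}\Big\{\inf_{\alpha\in\mathcal A_S}V(\alpha)+24L^2\Lambda(|S|)+48L^2\Lambda\big(\log\tfrac1{\pi_S}\big)\Big\}.\tag{1}$$

*In particular, the complete version satisfies*

$$\mathbb E^*\|\hat m_N-m\|_N^2\le\mathcal E_N+\frac1N\min_{1\le s\le p}\Big\{\inf_{\alpha\in\mathcal A,\ |\alpha|_0\le s}V(\alpha)+120L^2\Lambda(\tau_s)\Big\}.\tag{2}$$

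The remainder of the plain version is at most $24L^2\min(p,K)/N$. In case a) of Theorem 2.1, it is at most $24c_IL^2Kp/N^2$.

To compare the complete version with Theorem 2.1, define for $n>0$

$$\psi(n)=\max_{1\le s\le p}\min\Big\{\frac{\tau_s}n,\frac1s\Big\}\le\min\Big\{1,\frac pn,\sqrt{\frac{\log(ep)}n}\Big\}.$$

This is a form of the convex aggregation rate of [16].

**Theorem 2.3.** *Assume* **(H)** *and use the complete version. For any $\mathcal F_N$,*

$$\mathbb E\|\hat m_N-m\|_N^2\le\mathbb E\mathcal E_N+\frac KN\Big[\inf_{\alpha\in\mathcal A}\Sigma^2(\alpha)+241L^2\psi(K)\Big].\tag{3}$$

*In cases a) and b) of Theorem 2.1,*

$$\mathbb E\|\hat m_N-m\|_N^2\le\mathbb E\mathcal E_N+\frac KN\Big[c_I\inf_{\alpha\in\mathcal A}\mathbb E\operatorname{Var}(H^\alpha|X)+241L^2\min\{\psi(K),r_N\}\Big],\tag{4}$$

*where $r_N=\psi(N/c_I)$ in case a), and $r_N=\psi(N/(2c_I))+e^{-N/(8c_IK)}$ in case b).*

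Thus the factors $1+\rho$ disappear, $\Sigma^2(\alpha^*)$ is replaced by its infimum, and the remainder is never larger than $241L^2\min\{p,K,\sqrt{K\log(ep)}\}/N$. These bounds concern $\hat m_N$. Section 4.2 shows that $\tilde m_N$ does not satisfy (1).

In the next theorem, an *estimator* is an $\mathcal F_N$-valued, possibly randomized, function of $(Z_i,X_i,H_i)_{i\le N}$. It may use $P$ and the law of $(Z,X)$, but it sees $h$ only through the $H_i$.

**Theorem 2.4.** *Let $L\ge1$ and $p\ge1$.*

*i) Fix $N$ distinct design points, a space $\mathcal F_N$ and $1\le s\le p$. There are a conditional law of $Z$, PCVs and a set $\mathcal A$ with the following property. For every estimator $\check m$, there is an $h$ such that* **(B)** *holds, $\Sigma^2(\alpha)=0$ for some $\alpha\in\mathcal A$ with $|\alpha|_0\le s$, and*

$$\mathbb E^*\|\check m-m\|_N^2\ge\mathcal E_N+\frac{L^2\Lambda(\tau_s)}{16N}.$$

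*ii) Let $X$ be uniform on $[0,1]$ and suppose that $\operatorname{rank}\Pi=K\le N$ almost surely. There are a conditional law of $Z$ and PCVs with the following property. For every estimator $\check m$, there is an $h$ such that* **(H)** *holds, $\inf_{\alpha\in\mathcal A}\Sigma^2(\alpha)=0$, and*

$$\mathbb E\|\check m-m\|_N^2\ge\mathbb E\mathcal E_N+10^{-4}L^2\frac KN\psi(N).$$

*If $\mathcal F_N$ is spanned by the indicators of the $K$ smallest design points, the same statement holds with $\psi(K)$ in place of $\psi(N)$.*

The example in i) has bounded $H$ and known $\Gamma$, so it applies to **(C)** as well. Hence the remainder in (2) has the optimal order under either hypothesis, for each design with distinct points. By ii), the remainder in (3) has the optimal order over all $\mathcal F_N$. So has the remainder in (4), in case a) with bounded $c_I$.

## 3 Proofs

Given the design, the $Z_i$ are independent. Put $\gamma_i(a)=a^\top\Gamma_ia$. For a fixed vector $a$,

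$$\mathbb E^*Q_i(a)=\gamma_i(a),\qquad \mathbb E^*\ell_i(a)=v_i(a)-v_i(0).\tag{5}$$

By construction and convexity, $Q_i(a)\le L^2$ and $\gamma_i(a)\le L^2$ for $a=a_{i,S}$ and for $a=\hat\alpha_i$. Since $v_i(0)\le L^2$, these vectors also satisfy $v_i(a)\le4L^2$. Finally, with $|\cdot|$ the Euclidean norm,

$$\|f-m\|_N^2=\mathcal E_N+\frac1N|f-\Pi m|^2\qquad\text{for all }f\in\mathcal F_N.\tag{6}$$

### 3.1 Proof of Theorem 2.2

**Step 1: an exact formula for the error.** Write $j\to i$ if $\chi_j=\chi_i-1$, or if $\chi_j=\chi_i$ and $j<i$. Given the design and the labels, $a_{i,S}$, $q_{i,S}$ and $\hat\alpha_i$ are functions of $(Z_j)_{j\to i}$. We never have $i\to i$. Because there are three groups, we never have both $i\to j$ and $j\to i$.

Let $U_i=H_i-m(X_i)-\hat\alpha_i\cdot\mathbf P_i$, so that $\hat m_N-\Pi m=\Pi U$. Given the design, the labels and all $Z_j$ with $j\ne i$, the variable $U_i$ has mean $0$ and variance $v_i(\hat\alpha_i)$. This proves $\mathbb E^*\hat m_N=\Pi m$.

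Now fix the labels and take $i\ne j$. Exchanging $i$ and $j$ if necessary, we may assume that $i\to j$ fails. Then $U_j$ does not depend on $Z_i$, and integrating $Z_i$ first shows that $U_iU_j$ has mean zero. Since $|\Pi U|^2=\sum_{i,j}\Pi_{ij}U_iU_j$, (6) gives

$$\mathbb E^*\|\hat m_N-m\|_N^2=\mathcal E_N+\frac1N\sum_iw_i\,\mathbb E^*v_i(\hat\alpha_i).\tag{7}$$

**Step 2: the cost of selection, without leverages.** We use the potential argument for multiplicative weights (see [5]), together with Catoni's polynomial $1+y+y^2/2$ [4].

Let $\mathbb E_i$ be the expectation given the design, the labels and $(Z_j)_{j\to i}$. Put $\delta_S=\hat\alpha_i-a_{i,S}$ and $r_{i,S}=v_i(\hat\alpha_i)-v_i(a_{i,S})$. Writing $Q_i(\cdot,\cdot)$ for the bilinear form of $Q_i$, we have

$$\Delta_{i,S}=\eta\big[Q_i\big(\delta_S,\tfrac32\hat\alpha_i+\tfrac12a_{i,S}\big)-2H_i\,\delta_S\cdot\mathbf P_i\big].$$

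The first term in the bracket is at most $2LQ_i(\delta_S)^{1/2}$ in absolute value. Under either hypothesis, each of the two terms therefore has conditional second moment at most $4L^2\gamma_i(\delta_S)$. With (5), this gives

$$\mathbb E_i\Delta_{i,S}=\eta\big[r_{i,S}+\tfrac12\gamma_i(\delta_S)\big],\qquad \mathbb E_i\Delta_{i,S}^2\le16L^2\eta^2\gamma_i(\delta_S)=\eta\gamma_i(\delta_S).\tag{8}$$

The function $v_i$ is quadratic with quadratic part $\gamma_i$, and $\hat\alpha_i$ is the barycenter of the $a_{i,S}$ for the weights $q_{i,S}>0$. Hence $\sum_Sq_{i,S}r_{i,S}=-\sum_Sq_{i,S}\gamma_i(\delta_S)$, and (8) yields

$$\mathbb E_i\sum_Sq_{i,S}\big(1+\Delta_{i,S}+\tfrac12\Delta_{i,S}^2\big)\le\sum_Sq_{i,S}.$$

Within each group, the total weight is thus a supermartingale with initial value at most $1$. Keeping only the weight of $S$ and applying Jensen's inequality, we get, for all $c$ and $t$,

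$$\mathbb E^*\sum_{i\in J_c,\ i\le t}\log\big(1+\Delta_{i,S}+\tfrac12\Delta_{i,S}^2\big)\le x_S:=\log(1/\pi_S).$$

For real $y$, we have $(1+y+y^2/2)(1-y+y^2/2)=1+y^4/4\ge1$. Consequently,

$$\log(1+y+y^2/2)\ge-\log(1-y+y^2/2)\ge y-y^2/2 .$$

By (8), the $i$-th logarithm in the sum therefore has $\mathbb E_i$-expectation at least $\eta r_{i,S}$. Summing over the three groups, and using also $r_{i,S}\le4L^2$, we obtain

$$R_t:=\sum_{i\le t}\mathbb E^*r_{i,S}\le4L^2\min(t,12x_S).$$

**Step 3: inserting the leverages.** Put $w_{N+1}=0$. Since the $w_i$ are nonincreasing, summation by parts gives

$$\begin{aligned}\sum_iw_i\,\mathbb E^*r_{i,S}&=\sum_{t=1}^N(w_t-w_{t+1})R_t\le4L^2\sum_{t=1}^N(w_t-w_{t+1})\min(t,12x_S)\\&=4L^2\Lambda(12x_S)\le48L^2\Lambda(x_S).\end{aligned}\tag{9}$$

By Lemma A.1 under **(B)**, or Lemma A.2 under **(C)**, every $\alpha\in\mathcal A_S$ satisfies

$$\sum_iw_i\,\mathbb E^*v_i(a_{i,S})\le V(\alpha)+24L^2\Lambda(|S|).\tag{10}$$

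Combining (7), (9) and (10) proves (1). In the complete version, a set of size $s$ has $x_S\le s\log2+\tau_s\le2\tau_s$. Since $s\le\tau_s$, (2) follows. ∎

### 3.2 Proof of Theorem 2.3

**Step 1: sparse approximation.** We use Maurey's sampling argument, as in [15]. Fix $\alpha\in\mathcal A$, and let $(e_k)$ be the canonical basis of $\mathbb R^p$. Let $\vartheta$ equal $L\operatorname{sign}(\alpha_k)e_k$ with probability $|\alpha_k|/L$, and $0$ with the remaining probability.

The average $\alpha'$ of $s$ independent copies of $\vartheta$ lies in $\mathcal A$, has mean $\alpha$ and satisfies $|\alpha'|_0\le s$. Since $\gamma_i(\vartheta)\le L^2$, the mean of $v_i(\alpha')$ is at most $v_i(\alpha)+L^2/s$. Some realization thus satisfies $V(\alpha')\le V(\alpha)+L^2K/s$. For $s=p$, we take $\alpha'=\alpha$ and lose nothing.

**Step 2: choice of $s$.** Suppose that $\Lambda(t)\le Kt/n+D$ for all $t$, with $D\ge0$. We claim that

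$$\mathbb E^*\|\hat m_N-m\|_N^2\le\mathcal E_N+\frac1N\big[V(\alpha)+241L^2K\psi(n)+120L^2D\big].\tag{11}$$

- If $\tau_1/n>1$, then $\psi(n)=1$. Use (2) with $s=p$ and $\Lambda\le K$.
- If $\tau_p/n\le1/p$, then $\psi(n)\ge p/n$. Use (2) with $s=p$ again.
- Otherwise, some $s\ge2$ satisfies $\tau_{s-1}/n\le1/(s-1)$ and $\tau_s/n>1/s$. Then $1/s\le\psi(n)$ and $\tau_s/n\le2\tau_{s-1}/n\le2\psi(n)$. Use (2) and Step 1 with this $s$.

**Step 3: bounds on the leverages.** Since $w_i\le1$, we may always take $n=K$ and $D=0$. With $V(\alpha)\le K\Sigma^2(\alpha)$, this proves (3).

For indicator bases, let $N_k$ be the number of design points in $I_k$. Then $w_i=1/N_k$ if $X_i\in I_k$, and $w_i=0$ if $X_i$ lies in no cell.

*Case a).* Here $w_i\le c_IK/N$. Hence $\mathbb EV(\alpha)\le c_IK\,\mathbb E\operatorname{Var}(H^\alpha|X)$, and we may also take $n=N/c_I$ and $D=0$.

*Case b).* Let $\mu_k=\mathbb P(X\in I_k)$, and let $B_k$ be binomial with parameters $(N-1,\mu_k)$. Then $\mathbb E(1+B_k)^{-1}=(1-(1-\mu_k)^N)/(N\mu_k)\le c_IK/N$. As in [3], symmetry gives

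$$\mathbb EV(\alpha)=N\sum_k\mathbb E\big[\operatorname{Var}(H^\alpha|X)\mathbf 1_{X\in I_k}\big]\,\mathbb E\frac1{1+B_k}\le c_IK\,\mathbb E\operatorname{Var}(H^\alpha|X).$$

Take $n=N/(2c_I)$, and let $D$ be the number of cells with $N_k<n/K$. Each such cell carries total leverage at most $1$, and all other points have $w_i\le K/n$. Thus $\Lambda(t)\le Kt/n+D$. The Chernoff bound $\mathbb P(N_k<N\mu_k/2)\le e^{-N\mu_k/8}$ gives $\mathbb ED\le Ke^{-N/(8c_IK)}$.

In both cases, (4) follows by taking expectations in (11) and minimizing over $\alpha$. ∎

### 3.3 Proof of Theorem 2.4

By (6), it suffices to bound $\mathbb E|\check m-\Pi m|^2$ from below when $h$ is drawn from a prior. For a given $s$, put $\nu=1+\lfloor\log_2(p/s)\rfloor$. Then

$$s2^{\nu-1}\le p,\qquad s\nu\ge\tau_s/2 .$$

If a construction uses fewer than $p$ PCVs, we add zero functions.

**Part i).** Let $Z=(X,\xi)$, where $\xi$ is an independent uniform sign. Split the $\min(N,s\nu)$ points of largest leverage into at most $s$ blocks of at most $\nu$ points. For each block, and each sign pattern $g$ on it taken up to a global sign, introduce the PCV $\xi g(X)$, with $g=0$ off the block. Let $\mathcal A$ be the product over the blocks of the $\ell_1$-balls of radius $L$, any added coordinates being zero. Take

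$$h(Z)=\tfrac L2\big(u(X)+\xi\,y(X)\big),$$

where the values of $u$ and $y$ are independent uniform signs on the chosen points and zero elsewhere. Then **(B)** holds and $m=Lu/2$. One PCV per block, with coefficient $\pm L/2$, removes all the conditional variance.

Given the data, the $m(X_i)$ are independent. At a chosen point, $H_i=0$ with probability $1/2$, and $m(X_i)$ then has posterior variance $L^2/4$. Therefore

$$\mathbb E|\check m-\Pi m|^2\ge\mathbb E\operatorname{tr}\big(\Pi\operatorname{Cov}(m\,|\,\text{data})\big)\ge\frac{L^2}8\Lambda(s\nu)\ge\frac{L^2}{16}\Lambda(\tau_s).$$

**Part ii), Step 1: the prior.** Fix an interval $I\subset[0,1]$ and $n\ge1$. Let $s$ attain the maximum in $\psi(n)$, and put $\theta=\min(1/s,\sqrt{\nu/n})$. Then $s\theta^2\ge\psi(n)/2$.

Let $Z=(X,b,\xi)$ have independent components, with $b$ uniform on $\{1,\dots,\nu\}$ and $\xi$ uniform on $\{\pm1\}^s$. The PCVs are $\mathbf 1_I(X)\xi_l\,g(b)$, for $l\le s$ and $g\in\{\pm1\}^\nu$ with $g(1)=1$. Take

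$$h(Z)=\tfrac L2\mathbf 1_I(X)\Big(u(X)+\theta\sum_{l\le s}y_{b,l}\,\xi_l\Big),$$

where $u$ is constant on each of $4N^2$ equal subintervals of $[0,1]$. The values of $u$ and the $y_{b,l}$ are i.i.d. with density $f(t)=\cos^2(\pi t/2)\mathbf 1_{|t|\le1}$.

We have $|h|\le L$ and $m=L\mathbf 1_Iu/2$. Each vector $(y_{b,l})_{b\le\nu}$ is a convex combination of sign vectors. Hence $H-m(X)=\alpha\cdot P(Z)$ with $\sum_k|\alpha_k|\le L\theta s/2\le L$, as required.

**Step 2: a van Trees argument** (see [7]). Let $T=\{i:X_i\in I\}$ and $\omega=\sum_{i\in T}w_i$. We condition on a design with $|T|\le n$ whose points lie in distinct subintervals. Vectors and matrices indexed by $T$ are extended by zero.

The observations $Y=(2H_i/L)_{i\in T}$ can be written $Y=u+\theta\,\Xi y$. Here row $i$ of the observed matrix $\Xi$ holds the $s$ signs of $Z_i$ in the block of columns $b_i$, and zeros elsewhere. Put $M=\Xi\Xi^\top$. Changing the sign of a row preserves the law of $\Xi$, so $\mathbb EM$ and $\mathbb EM^2$ are diagonal. Their diagonal entries on $T$ are $s$ and $s^2+(|T|-1)s/\nu$ respectively.

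Let $\sigma=f'/f$, applied coordinatewise. Then $\int\sigma f=0$, $\int t\sigma(t)f(t)\,dt=-1$ and $\int\sigma^2f=\pi^2$. Given $\Xi$, the joint density of $(y,Y)$ is $C^1$ with compact support, and its logarithmic gradient in $y$ is

$$\mathcal S=\sigma(y)-\theta\,\Xi^\top\sigma(u).$$

Integrating the gradient of the density in $y$ shows that $\mathcal S$ is centered given the data. Let $\check u=2\check m/L$, which we may assume square integrable. Then

$$\mathbb E\big[(\Pi u-\check u)\cdot\Pi\Xi\mathcal S\big]=\mathbb E\big[u\cdot\Pi\Xi\mathcal S\big]=\theta\,\mathbb E\operatorname{tr}(\Pi M)=\theta s\omega,$$

$$\mathbb E|\Pi\Xi\mathcal S|^2=\pi^2\,\mathbb E\operatorname{tr}\big(\Pi(M+\theta^2M^2)\big)\le\pi^2\omega(s+1+s)\le3\pi^2s\omega .$$

The Cauchy–Schwarz inequality gives

$$\mathbb E|\check m-\Pi m|^2\ge\frac{L^2}4\cdot\frac{\theta^2s\omega}{3\pi^2}\ge\frac{L^2\omega\,\psi(n)}{240}.\tag{12}$$

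**Step 3: averaging over the design.** The design points lie in distinct subintervals with probability at least $7/8$. Taking $I=[0,1]$ and $n=N$ gives $\omega=K$ and proves the first claim.

For the second claim, take $I=[0,\min(1,2K/N)]$ and $n=8K$. If $2K\ge N$, then $K\le|T|\le2K$. Otherwise $|T|$ is binomial with mean $2K$, and the inequalities of Cantelli and Markov give

$$\mathbb P(|T|<K)\le\frac{2K}{2K+(K+1)^2}\le\frac13,\qquad \mathbb P(|T|>8K)\le\frac14 .$$

Thus (12) applies with $\omega=K$ on an event of probability at least $1-\frac18-\frac13-\frac14>\frac14$. We conclude with $\psi(8K)\ge\psi(K)/8$. ∎

## 4 Examples

### 4.1 Polynomial control variates

Let $W$ be a Brownian motion, $X=W_t$ with $0<t<1$, and $H=g(W_1)$ with $|g|\le L$. Expand $g=\sum_kg_k\mathsf H_k$ in orthonormal Hermite polynomials, and take

$$P_k=\mathsf H_k(W_1)-\mathbb E[\mathsf H_k(W_1)|W_t],\qquad 1\le k\le p=N.$$

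These PCVs are unbounded, so Theorem 2.1 does not apply. The entries of $\Gamma$ are explicit polynomials, so **(C)** holds.

Use the $N$ nested sets $\{1,\dots,s\}$, with weights $2^{-s}$. For a basis as in case a), inequality (1) with $\alpha=(g_1,\dots,g_s,0,\dots,0)$ gives

$$\mathbb E\|\hat m_N-m\|_N^2\le\mathbb E\mathcal E_N+c_I\frac KN\min_{1\le s\le N}\Big\{\sum_{k>s}g_k^2+72L^2\frac sN\Big\}.$$

If $\sum_{k>s}g_k^2=O(s^{-r})$ for some $r>0$, the estimation error is $O\big(\frac KNN^{-r/(r+1)}\big)$. The algorithm does not use $r$.

### 4.2 The original algorithm does not satisfy (1)

Let $X$ be uniform on $[0,1]$, and let $\xi$ be an independent uniform sign. Take $p=L=1$, $P=\xi$ and $H=\xi\mathbf 1_{X>1/2}$. Let the $I_k$ divide $[0,1/2]$ into $K$ equal cells. Then $m=0$ and $\mathcal E_N=V(0)=0$. For fixed $K$, the estimate of $\Lambda$ in case b) above shows that the right side of (1) has mean $O(N^{-2})$.

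On the other hand, $\tilde\alpha=\#\{i:X_i>1/2\}/N$ and $\tilde m_N=-\tilde\alpha\,\Pi(\xi_i)_{i\le N}$. Hence, as $N\to\infty$,

$$\mathbb E\|\tilde m_N-m\|_N^2=\frac{\mathbb E[\tilde\alpha^2\operatorname{rank}\Pi]}N\sim\frac K{4N}.$$

### 4.3 Some information on the size of the PCVs is needed

Fix distinct design points and a space $\mathcal F_N$. Let $Z=(Z',Z'')$, $H=LZ'$ and $P=Z''$. Consider two kinds of conditional laws.

- In the first, $Z'=Z''$ is a uniform sign, so $m=0$.
- In the second, $Z'=u(X)$ for a sign-valued function $u$, so $m=Lu$. The variable $Z''$ equals $u(X)$ with probability $1-\varepsilon$, and $-u(X)(1-\varepsilon)/\varepsilon$ otherwise.

In each case $P$ is conditionally centered and square integrable, and $\min_\alpha\Sigma^2(\alpha)=0$.

Let an $\mathcal F_N$-valued estimator that does not know the law return $\check m(u)$ on the data $Z_i=(u_i,u_i)$. Take $u$ uniform on $\{\pm1\}^N$ and consider the loss $|\check m-\Pi m|^2$. The risk under the first law is $\mathbb E|\check m(u)|^2$. The average risk under the second is at least $(1-\varepsilon)^N\mathbb E|\check m(u)-L\Pi u|^2$. Their sum is at least $(1-\varepsilon)^NL^2\operatorname{rank}\Pi/2$.

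Letting $\varepsilon\to0$, the worst-case estimation error is at least $L^2\operatorname{rank}\Pi/(4N)$. Regression without control variates already achieves $L^2\operatorname{rank}\Pi/N$. So the knowledge of $\Gamma$ cannot simply be removed from **(C)**, even for $p=1$.

## 5 Conclusion and perspectives

Under **(B)** or **(C)**, leverage weights and cyclic splitting give the error of the best fixed combination of control variates, up to a remainder of optimal order. When the leverages are balanced, the number of useful control variates is limited by the number of simulations and no longer by the dimension of the regression space.

Our bounds hold in expectation and in the empirical norm, like those of [3], and we have not tested the method numerically. Deviation bounds, and the propagation of the errors through a dynamic programming scheme, remain to be studied.

## A Appendix

Fix $S\in\mathcal M$ and $\alpha\in\mathcal A_S$, and put $d=|S|$. The first lemma adapts the leave-one-out stability argument of [8, 10] to weighted, non-identically distributed data.

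**Lemma A.1.** *Under* **(B)**, $\ \sum_iw_i\,\mathbb E^*v_i(a_{i,S})\le V(\alpha)+24L^2\Lambda(d)$.

*Proof.* Put $\lambda_i(a)=w_i(H_i-a\cdot\mathbf P_i)^2$. Since $a_{i,S}$ does not use $Z_i$,

$$\begin{aligned}\sum_iw_i\,\mathbb E^*v_i(a_{i,S})-V(\alpha)&=\sum_c\mathbb E^*\sum_{i\in J_{c+1}}\big[\lambda_i(\hat a(J_c))-\lambda_i(\alpha)\big]\\&=\sum_c\mathbb E^*\sum_{i\in J_c}\big[\lambda_i(\hat a(J_c\setminus\{i\}))-\lambda_i(\alpha)\big].\end{aligned}$$

The second equality holds because $\chi_i$ is uniform and independent of the sample and of $J_c\setminus\{i\}$. Replacing $\alpha$ by the minimizer $\hat a(J_c)$ can only increase the last expression. It therefore suffices to prove that, for every $J$,

$$\sum_{i\in J}\big[\lambda_i(\hat a(J\setminus\{i\}))-\lambda_i(\hat a(J))\big]\le8L^2\Lambda(d).\tag{13}$$

Consider the subspace $\{(\sqrt{w_j}\,a\cdot\mathbf P_j)_{j\in J}:a\in\mathbb R^S\}$ of $\mathbb R^J$, and let $\kappa_i$ be the diagonal entries of its orthogonal projector. They lie in $[0,1]$ and sum to at most $d$. Every $z$ in the subspace satisfies $z_i^2\le\kappa_i|z|^2$.

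Fix $i\in J$ with $w_i>0$. Put $a=\hat a(J)$, $a'=\hat a(J\setminus\{i\})$, $\delta_j=(a'-a)\cdot\mathbf P_j$ and $\epsilon=H_i-a'\cdot\mathbf P_i$. The optimality conditions on the convex set $\mathcal A_S$ read

$$\sum_{j\in J}w_j(H_j-a\cdot\mathbf P_j)\delta_j\le0\le\sum_{j\in J\setminus\{i\}}w_j(H_j-a'\cdot\mathbf P_j)\delta_j .$$

Subtracting gives $\sum_{j\in J}w_j\delta_j^2\le-w_i\epsilon\delta_i$. Hence $w_i\delta_i^2\le\kappa_iw_i|\epsilon||\delta_i|$, so $|\delta_i|\le\kappa_i|\epsilon|$. Since $|\epsilon|\le2L$,

$$\lambda_i(a')-\lambda_i(a)=w_i\big[\epsilon^2-(\epsilon+\delta_i)^2\big]\le2w_i\kappa_i\epsilon^2\le8L^2w_i\kappa_i .$$

Summing over $i$ and using the definition of $\Lambda$ proves (13). ∎

The correction by $\Gamma_i$ in Step 1 of the algorithm is a matrix analogue of the shrinkage of Forster and Warmuth [6].

**Lemma A.2.** *Under* **(C)**, $\ \sum_iw_i\,\mathbb E^*v_i(a_{i,S})\le V(\alpha)+6L^2\Lambda(d)$.

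*Proof.* The indices $i\le d$ contribute at most $L^2\Lambda(d)$ to the left side. We may thus assume $d<N$, and from now on all indices exceed $d$.

In the $L_2$ space of the law of $Z$ given $X=X_i$, the variable $a_{i,S}\cdot P$ is the projection of $a_i'\cdot P$ onto the ball of radius $L$. This ball contains $H-m(X_i)$. Hence $v_i(a_{i,S})\le v_i(a_i')$, and it suffices to study $a_i'$.

If $w_j>0$, then $\mathbf P_j$ lies in the range of $G$ almost surely. We work in this range, where $G$ is invertible, and set

$$A_j=w_jG^{-1/2}\Gamma_jG^{-1/2},\qquad \zeta_j=w_jH_jG^{-1/2}\mathbf P_j,\qquad \beta_j=\mathbb E^*\zeta_j,\qquad \beta=\sum_j\beta_j .$$

Then $\sum_jA_j=\mathrm{Id}$, and **(C)** gives $\mathbb E^*\zeta_j\zeta_j^\top\preceq L^2w_jA_j$. Consequently,

$$\sum_j|\beta_j|^2\le\sum_j\mathbb E^*|\zeta_j|^2\le L^2d\,w_{d+1}\le L^2\Lambda(d).\tag{14}$$

Define

$$\phi_i(z)=z^\top A_iz-2\beta_i\cdot z=w_i\big[v_i(G^{-1/2}z)-v_i(0)\big].$$

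The sum $\sum_i\phi_i(z)=|z|^2-2\beta\cdot z$ is minimal at $z=\beta$. Projecting $\alpha$ onto the range of $G$ does not change any $w_iv_i(\alpha)$, so

$$\sum_i\phi_i(\beta)\le\sum_iw_i\big[v_i(\alpha)-v_i(0)\big].\tag{15}$$

We have $a_i'=G^{-1/2}(\mathrm{Id}-A_i)\hat\beta_i$, where $\hat\beta_i=3\sum_{j\ne i}\mathbf 1_{\chi_j=\chi_i-1}\,\zeta_j$. For fixed $i$, these indicators are independent Bernoulli variables with parameter $1/3$. Thus $\hat\beta_i$ has mean $z_i:=\beta-\beta_i$ and covariance at most $C:=3\sum_j\mathbb E^*\zeta_j\zeta_j^\top$. Since $0\preceq A_i\preceq\mathrm{Id}$, we have $A_i(\mathrm{Id}-A_i)^2\preceq A_i$, and so

$$\mathbb E^*\phi_i\big((\mathrm{Id}-A_i)\hat\beta_i\big)\le\phi_i\big((\mathrm{Id}-A_i)z_i\big)+\operatorname{tr}(A_iC).$$

Now expand $\phi_i(\beta)$ with $\beta=z_i+\beta_i$. The cross terms cancel, and

$$\phi_i\big((\mathrm{Id}-A_i)z_i\big)-\phi_i(\beta)=-z_i^\top\big[A_i-A_i(\mathrm{Id}-A_i)^2\big]z_i+\beta_i^\top(2\,\mathrm{Id}-A_i)\beta_i\le2|\beta_i|^2 .$$

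Summing over $i>d$ and using (14) and (15), we obtain

$$\sum_{i>d}w_i\big[\mathbb E^*v_i(a_i')-v_i(\alpha)\big]\le2\sum_i|\beta_i|^2+\operatorname{tr}C\le5L^2\Lambda(d).$$

Adding the contribution of the indices $i\le d$ completes the proof. ∎
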